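# Zeros of Accretive Operators and the Weak Fixed Point Property in Scattered C\*-Algebras and Related Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce an isomorphically invariant class of Banach spaces by iterating asymptotic uniform smoothness transfinitely. In these spaces, every nonexpansive self-mapping of a nonempty weakly compact convex set has a fixed point. It follows that a C\*-algebra has the weak fixed point property if and only if it is scattered, and that it then has this property under every equivalent norm. In particular, $\mathcal C(K)$ has the weak fixed point property exactly when the compact space $K$ is scattered. If a space of our class has a uniformly Gâteaux differentiable norm, the iteration of Hu and Wang, with their parameter conditions, converges strongly for every accretive operator satisfying the range condition on a weakly compact convex set. Neither the fixed point property nor the existence of a zero is assumed. If the norm is also strictly convex, the same holds for finite families with commuting resolvents.

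## 1. Introduction

Throughout, $E$ is a real Banach space, $J$ is its normalized duality mapping, and $C\subset E$ is nonempty, closed and convex. Complex spaces are regarded as real ones. The set $C$ has the *fixed point property* if every nonexpansive (that is, $1$-Lipschitz) mapping $T:C\to C$ has a fixed point. The space $E$ has the *weak fixed point property* if all its nonempty weakly compact convex subsets have the fixed point property.

For an accretive operator $A$ in $E$, we write $J_r=(I+rA)^{-1}$ and $\mathcal N(A)=A^{-1}0$. Under the *range condition*

$$\operatorname{cl}D(A)\subset C\subset\bigcap_{r>0}R(I+rA),\tag{1.1}$$

each $J_r$ is a nonexpansive self-mapping of $C$ with fixed point set $\mathcal N(A)$.

Strong convergence of resolvents in smooth spaces was studied by Reich [16] in 1980 and by Takahashi and Ueda [19] in 1984. In 2009, Hu and Wang [10] considered operators $A_1,\dots,A_N$ satisfying (1.1), a $k$-contraction $f:C\to C$ with $0<k<1$, and the iteration

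$$x_{n+1}=\beta_nx_n+(1-\beta_n)S_{r_n}\big(\alpha_nf(x_n)+(1-\alpha_n)x_n\big),\qquad x_1\in C.\tag{1.2}$$

Here $S_r=a_0I+\sum_{i=1}^Na_iJ_r^i$, where $J_r^i=(I+rA_i)^{-1}$ and the $a_i$ are positive with sum $1$. The parameters $\alpha_n,\beta_n\in(0,1)$ and $r_n>0$ satisfy

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad0<\liminf_n\beta_n\le\limsup_n\beta_n<1,\qquad r_n\to r>0.\tag{1.3}$$

Their convergence theorem is stated for strictly convex spaces with a uniformly Gâteaux differentiable norm, without reflexivity. It assumes that a common zero exists and that $C$ has the fixed point property. The proof needs a fixed point in the set of minimizers of a convex function on $C$. For weakly compact $C$, the weak fixed point property supplies one. This leads to the question of which nonreflexive spaces have that property, and under which norms.

In 1981, Alspach [1] showed that $L^1[0,1]$ fails the property, and Maurey [13] showed that $c_0$ has it. In 1983, Elton, Lin, Odell and Szarek [6] proved it for the space $\mathcal C(K)$ of continuous functions, with its usual norm, when $K$ is a countable compact space of finite Cantor–Bendixson height. The problem for general scattered $K$, beginning with $K=[0,\omega^\omega]$, was left open; see [4] for its statement and for partial results. For compact operators on a Hilbert space, see [5]. In 2026, the property was established for all reflexive spaces [14] and for all spaces isomorphic to subspaces of $c_0$ [7].

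We define a class of *stagewise smooth* spaces (Definition 2.6) and prove that they have the weak fixed point property. This advances the earlier work in three ways.

1. It settles the problem for $\mathcal C(K)$, for every compact Hausdorff space $K$, and more generally for all C\*-algebras.
2. It applies to every equivalent norm. Thus the theorem of [7] extends from $c_0$ to every scattered C\*-algebra.
3. On weakly compact convex sets in these spaces, and with a uniformly Gâteaux differentiable norm, both existence assumptions of [10] can be removed for one operator. They can also be removed for commuting families if the norm is strictly convex.

The proof uses the inner step $x\mapsto J_r(\alpha u+(1-\alpha)x)$ of (1.2), run with rapidly *decreasing* resolvent parameters. The outcome is a Lipschitz function of the anchor weights, and we prove a concentration theorem for such functions.

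Some of the ingredients have earlier sources. Resolvents at widely separated scales also occur in [14]. The iterated weak limits in Lemma 2.10 follow the concentration argument of Kalton and Randrianarivony [12]. Lemma 2.9, which allows that argument to be repeated transfinitely, uses an ordinal derivation in the tradition of Szlenk [18]. We do not use the theorems of [7] or [14].

## 2. Preliminaries and Lemmas

We write $\mathbb N=\{1,2,\dots\}$. If the norm of $E$ is uniformly Gâteaux differentiable, then $J$ is single-valued and norm-to-weak\* uniformly continuous on bounded sets. The first four lemmas are needed only for the results on accretive operators.

**Lemma 2.1** (see [19]). *Let the norm of $E$ be uniformly Gâteaux differentiable, let $\{z_n\}\subset C$ be bounded, and let $\operatorname{LIM}$ be a Banach limit. If $v$ minimizes $x\mapsto\operatorname{LIM}\|z_n-x\|^2$ on $C$, then $\operatorname{LIM}\langle x-v,J(z_n-v)\rangle\le0$ for all $x\in C$.*

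**Lemma 2.2** (see [17]). *Let $\{x_n\}$ and $\{w_n\}$ be bounded, with $x_{n+1}=\beta_nx_n+(1-\beta_n)w_n$ and $\beta_n$ as in (1.3). If $\limsup_n(\|w_{n+1}-w_n\|-\|x_{n+1}-x_n\|)\le0$, then $x_n-w_n\to0$.*

**Lemma 2.3** (see [20]). *Suppose $0\le c_{n+1}\le(1-\delta_n)c_n+\delta_n\theta_n$, where $\delta_n\in[0,1]$, $\sum\delta_n=\infty$ and $\limsup\theta_n\le0$. Then $c_n\to0$.*

**Lemma 2.4** (see [2, 3]).

(i) *If $E$ is strictly convex and finitely many nonexpansive self-mappings of $C$ have a common fixed point, then a convex combination of them with positive weights fixes exactly their common fixed points.*

(ii) *If $C$ is weakly compact and all its nonempty closed convex subsets have the fixed point property, then every commuting family of nonexpansive self-mappings of $C$ has a common fixed point.*

A compact Hausdorff space $K$ is *scattered* if each of its nonempty subsets has an isolated point. Equivalently, every continuous real function on $K$ has countable range [15]. A C\*-algebra is *scattered* if every self-adjoint element has countable spectrum. This property passes to C\*-subalgebras.

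**Lemma 2.5** (see [8, 11]). *A scattered C\*-algebra $\mathfrak A$ has an increasing family $(\mathfrak I_\xi)_{\xi\le\lambda}$ of closed ideals such that $\mathfrak I_0=0$, $\mathfrak I_\lambda=\mathfrak A$, $\mathfrak I_\xi=\operatorname{cl}\bigcup_{\gamma<\xi}\mathfrak I_\gamma$ at limit ordinals, and each $\mathfrak I_{\xi+1}/\mathfrak I_\xi$ is isomorphic to the algebra $\mathcal K(H)$ of compact operators on some Hilbert space $H$.*

Let $\mathcal L$ be a countable, possibly empty, family of bounded linear operators from a Banach space $X$ into Banach spaces. A sequence $\{v_n\}\subset X$ is *$\mathcal L$-null* if $v_n\to0$ weakly and $\|Lv_n\|\to0$ for every $L\in\mathcal L$. A norm on $X$ is *$\mathcal L$-smooth* if for every $\eta>0$ there is $\tau_0>0$ such that

$$\limsup_n\|y+v_n\|\le1+\eta\tau\tag{2.1}$$

whenever $0<\tau\le\tau_0$, $\|y\|\le1$, and $\{v_n\}$ is $\mathcal L$-null with $\|v_n\|\le\tau$. For empty $\mathcal L$, this is the sequential form of asymptotic uniform smoothness.

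**Definition 2.6.** For an ordinal $\xi$, a Banach space belongs to $\mathcal S_\xi$ if it has an equivalent $\mathcal L$-smooth norm for some $\mathcal L$ whose target spaces all belong to $\bigcup_{\gamma<\xi}\mathcal S_\gamma$. A Banach space is *stagewise smooth* if each of its separable closed subspaces belongs to some $\mathcal S_\xi$.

The classes $\mathcal S_\xi$ increase with $\xi$, and $\mathcal S_0$ contains all uniformly smooth spaces. Each class is closed under isomorphisms and closed subspaces. It is also closed under finite direct sums: use the maximum of the norms, and compose the operators with the coordinate projections.

**Lemma 2.7.** *Every scattered C\*-algebra is stagewise smooth.*

*Proof.* First let $\mathfrak B$ be any separable C\*-algebra, $\mathfrak I$ a closed ideal, $\pi:\mathfrak B\to\mathfrak B/\mathfrak I$ the quotient map, and $\{b_j\}$ a dense sequence in $\mathfrak I$. Let $\mathcal L$ consist of $\pi$ and the operators $x\mapsto b_jx$ and $x\mapsto xb_j$. We claim that the norm

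$$\|x\|'=\max\{\|x\|,\,2\|\pi x\|\}\tag{2.2}$$

is $\mathcal L$-smooth.

Let $\|y\|'\le1$, and let $\{v_n\}$ be $\mathcal L$-null with $\|v_n\|'\le1/2$. In $\ell^\infty(\mathfrak B)/c_0(\mathfrak B)$, let $v$ be the class of $\{v_n\}$, and let $\mathfrak D$ be the C\*-algebra generated by $v$ and the constant sequences. Both $v$ and $v^*$ annihilate $\mathfrak I$ on either side, so $\mathfrak I$ is an ideal of $\mathfrak D$. Consider the natural homomorphism

$$\mathfrak D\longrightarrow M(\mathfrak I)\oplus\mathfrak D/\mathfrak I,$$

where $M(\mathfrak I)$ is the multiplier algebra. An element of its kernel lies in $\mathfrak I$ and annihilates $\mathfrak I$, so it is zero. Hence the homomorphism is isometric. Since $v$ has image $0$ in $M(\mathfrak I)$, we get

$$\limsup_n\|y+v_n\|=\|y+v\|\le\max\{\|y\|,\ \|\pi y\|+\|v\|\}\le1.\tag{2.3}$$

Also $\pi v_n\to0$. Thus $\limsup_n\|y+v_n\|'\le1$, which proves the claim.

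Take $\mathfrak B=\mathfrak I=\mathcal K(H)$, with $H$ separable and the $b_j$ of finite rank. The multiplication operators then take values in spaces isomorphic to Hilbert spaces. Hence $\mathcal K(H)\in\mathcal S_1$.

Every separable subspace of a scattered C\*-algebra lies in a separable scattered C\*-subalgebra $\mathfrak A$. We show by induction that each ideal of $\mathfrak A$ given by Lemma 2.5 belongs to one of our classes. At a successor step, apply the claim with $\mathfrak B=\mathfrak I_{\xi+1}$ and $\mathfrak I=\mathfrak I_\xi$; the targets are $\mathcal K(H)$ and $\mathfrak I_\xi$. At a limit step, take $\mathfrak B=\mathfrak I=\mathfrak I_\xi$ and choose the $b_j$ in $\bigcup_{\gamma<\xi}\mathfrak I_\gamma$. Each multiplication operator then takes values in an earlier ideal. ∎

A *step function* on $[0,1)$ will mean a function that is constant on every dyadic interval of some fixed generation. For two step functions, let $\rho(d,d')$ be the Lebesgue measure of $\{d\ne d'\}$. Let $\Omega$ be the countable set of step functions with values in $\mathbb N$. A sequence $\{d_n\}\subset\Omega$ *escapes* if $\min d_n\to\infty$. A mapping $\Psi:\Omega\to X$ is *admissible* if its range is relatively weakly compact and

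$$\|\Psi(d)-\Psi(d')\|\le\rho(d,d').\tag{2.4}$$

**Definition 2.8.** A Banach space $X$ has *property* (U) if, for every $\eta>0$ and every countable family of admissible mappings $\Psi_i:\Omega\to X$, there is one escaping sequence $\{d_n\}$ such that each $\Psi_i(d_n)$ converges weakly, say to $y_i$, and

$$\limsup_n\|\Psi_i(d_n)-y_i\|<\eta\qquad\text{for every }i.\tag{2.5}$$

By scaling, (U) is invariant under isomorphisms. We shall often pass to a subsequence along which countably many relatively weakly compact sequences all converge weakly. This is possible by the Eberlein–Šmulian theorem and diagonalization.

The next lemma removes the error $\eta$.

**Lemma 2.9.** *Suppose that $X_1\oplus\dots\oplus X_m$ has* (U) *for every $m$. Let $\Psi_i:\Omega\to X_i$, $i\in\mathbb N$, be admissible. Then there is an escaping sequence along which every $\Psi_i$ converges in norm.*

*Proof.* Let $W_i$ be the weak closure of the range of $\Psi_i$, and put $W=\prod_iW_i$ and $\Psi=(\Psi_i)_i$. For $z\in\prod_iX_i$, write $|z|_j=\max_{i\le j}\|z_i\|$.

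*Step 1: an ordinal derivation.* By recursion on $\xi$, let $P_j^\xi$ be the set of $d\in\Omega$ with $\min d\ge j$ such that

$$\text{for every }\gamma<\xi\text{ there is }d'\in P_{j+1}^\gamma\text{ with }|\Psi(d')-\Psi(d)|_j\le2^{3-j}.\tag{2.6}$$

These sets decrease with $\xi$. Since $\mathbb N\times\Omega$ is countable, there is a countable ordinal $\lambda$ with $P_j^\lambda=P_j^{\lambda+1}$ for all $j$.

It is enough to prove that $P_1^\lambda\ne\emptyset$. Indeed, (2.6) then gives successive choices $d_j\in P_j^\lambda$ with $|\Psi(d_{j+1})-\Psi(d_j)|_j\le2^{3-j}$. This sequence escapes, and every $\{\Psi_i(d_j)\}_j$ is Cauchy.

*Step 2: an extension of $\Psi$.* Well-order the countable set $\Lambda=[0,\lambda]\times\mathbb N$ lexicographically, comparing ordinals first. We call its elements *labels*, and identify $\Omega$ with the step functions taking values in $\{0\}\times\mathbb N$.

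For $0<\xi\le\lambda$, choose $\varepsilon_\xi>0$ with $\sum_\xi\varepsilon_\xi\le1$. Choose also ordinals $\xi[n]<\xi$, $n\in\mathbb N$, such that for each $\gamma<\xi$ we have $\xi[n]\ge\gamma$ for all large $n$. For a label $\ell=(\xi,m)$ with $\xi>0$, a $\Lambda$-valued step function $b\le\ell$, and $d\in\Omega$, put

$$(b*_\ell d)(t)=\begin{cases}(\xi[d(t)],\,m+1),&b(t)=\ell,\\ b(t),&b(t)<\ell.\end{cases}\tag{2.7}$$

All values of $b*_\ell d$ are smaller than $\ell$, and

$$\rho(b*_\ell d,\,b*_\ell d')\le\rho(d,d'),\qquad\rho(b*_\ell d,\,b'*_\ell d)\le\rho(b,b').\tag{2.8}$$

We extend $\Psi$, by recursion on the largest label, to a $W$-valued mapping on all $\Lambda$-valued step functions, so that each coordinate remains $1$-Lipschitz. Suppose that this has been done for functions with all values below $\ell=(\xi,m)$, where $\xi>0$.

Consider the countably many mappings $d\mapsto\Psi(b*_\ell d)$ with $b\le\ell$. By (2.8), their first $m$ coordinates form admissible mappings into $X_1\oplus\dots\oplus X_m$ with the maximum norm. Using (U) and passing to a subsequence, we find one escaping sequence $\{d_n^\ell\}$ such that, for every $b\le\ell$, the coordinatewise weak limit

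$$\Psi(b):=\text{w-}\lim_n\Psi(b*_\ell d_n^\ell)\tag{2.9}$$

exists and satisfies

$$\limsup_n|\Psi(b*_\ell d_n^\ell)-\Psi(b)|_m<2^{-m}\varepsilon_\xi.\tag{2.10}$$

If $b$ omits $\ell$, then (2.9) agrees with the earlier definition. The same sequence serves for all $b\le\ell$, so (2.8) and weak lower semicontinuity of the norm preserve the Lipschitz bounds. Limit labels cause no difficulty, because two step functions involve only finitely many labels.

*Step 3: descent.* Say that $b$ has *type* $(\xi,j)$ if its first coordinate is identically $\xi$ and its second coordinate is everywhere at least $j$. We claim that if $b$ has type $(\xi,j)$ and $\gamma<\xi$, then some $b'$ of type $(\gamma,j+1)$ satisfies

$$|\Psi(b')-\Psi(b)|_j\le2^{1-j}.\tag{2.11}$$

Start with $c=b$. Let $\ell=(\zeta,m)$ be the largest value of $c$. If $\zeta>\gamma$, replace $c$ by $c*_\ell d_n^\ell$, with $n$ so large that $\zeta[d_n^\ell(t)]\ge\gamma$ for all $t$ and

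$$|\Psi(c*_\ell d_n^\ell)-\Psi(c)|_m<2^{-m}\varepsilon_\zeta.$$

Repeat this operation. The largest label strictly decreases, so the process stops after finitely many steps, at a function $b'$ with first coordinate identically $\gamma$. Every point has been relabelled at least once, so $b'$ has type $(\gamma,j+1)$. Each label is used at most once, and always with $m\ge j$. The total change in $|\cdot|_j$ is therefore at most $\sum_{m\ge j}\sum_\zeta2^{-m}\varepsilon_\zeta\le2^{1-j}$. This proves (2.11).

*Step 4: the derived sets are nonempty.* We show, by induction on $\xi\le\lambda$ and for all $j$, that each $b$ of type $(\xi,j)$ admits $d\in P_j^\xi$ with

$$|\Psi(d)-\Psi(b)|_j\le2^{1-j}.\tag{2.12}$$

For $\xi=0$, take $d=b$. For $\xi>0$, Step 3 with $\gamma=0$ gives $d\in\Omega$ satisfying $\min d\ge j$ and (2.12).

To check (2.6), let $\gamma<\xi$ and choose $b'$ of type $(\gamma,j+1)$ as in Step 3. The induction hypothesis gives $d'\in P_{j+1}^\gamma$ with $|\Psi(d')-\Psi(b')|_{j+1}\le2^{-j}$. Hence

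$$|\Psi(d')-\Psi(d)|_j\le2^{-j}+2^{1-j}+2^{1-j}\le2^{3-j},$$

and so $d\in P_j^\xi$. Taking $b\equiv(\lambda,1)$ shows that $P_1^\lambda\ne\emptyset$. ∎

**Lemma 2.10.** *For every ordinal $\xi$, every space in $\mathcal S_\xi$ has* (U).

*Proof.* We use induction on $\xi$. Let $X\in\mathcal S_\xi$ carry an $\mathcal L$-smooth norm as in Definition 2.6. We may assume that $\|L\|\le1$ for all $L\in\mathcal L$. Any finite direct sum of target spaces lies in some $\mathcal S_\gamma$ with $\gamma<\xi$, and so has (U). Thus Lemma 2.9 applies to countable families of admissible mappings into these targets.

Let $\Psi_i:\Omega\to X$, $i\in\mathbb N$, be admissible, with ranges in weakly compact sets $W_i$. Fix $\eta>0$, take $\tau_0$ from (2.1), and choose a power of two $M\ge1/(\eta\tau_0)$. For $d_1,\dots,d_M\in\Omega$, define $[d_1,\dots,d_M]\in\Omega$ by

$$[d_1,\dots,d_M](t)=d_l(Mt-l+1),\qquad\frac{l-1}M\le t<\frac lM.$$

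We construct $y_l^i:\Omega^l\to W_i$ for $l=M,M-1,\dots,0$ so that

$$\|y_l^i(d_1,\dots,d_l)-y_l^i(d_1',\dots,d_l')\|\le\frac1M\sum_{q=1}^l\rho(d_q,d_q').\tag{2.13}$$

Begin with $y_M^i(d_1,\dots,d_M)=\Psi_i([d_1,\dots,d_M])$. Given the $y_l^i$, apply Lemma 2.9 to the mappings

$$d\mapsto Ly_l^i(\mathbf d,d),\qquad L\in\mathcal L,\quad i\in\mathbb N,\quad\mathbf d\in\Omega^{l-1}.$$

We obtain an escaping sequence $\{e_p^l\}_p$ along which all of them converge in norm. If $\mathcal L$ is empty, take any escaping sequence. After passing to a subsequence, we can define

$$y_{l-1}^i(\mathbf d)=\text{w-}\lim_p\,y_l^i(\mathbf d,e_p^l).$$

Then (2.13) holds for $l-1$. Moreover, for fixed $i$ and $\mathbf d$, the sequence

$$v_p=y_l^i(\mathbf d,e_p^l)-y_{l-1}^i(\mathbf d)\tag{2.14}$$

is $\mathcal L$-null, and $\|v_p\|\le1/M$.

Fix $n$, and put $R_l=\eta+2l\eta/M$. We choose $d_1,\dots,d_M$ successively, with $\min d_l\ge n$, so that

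$$\|y_l^i(d_1,\dots,d_l)-y_0^i\|\le R_l\qquad(i\le n).\tag{2.15}$$

This is trivial for $l=0$. Suppose that $\mathbf d=(d_1,\dots,d_{l-1})$ has been chosen. For $i\le n$, apply (2.1) to $(y_{l-1}^i(\mathbf d)-y_0^i)/R_{l-1}$ and $v_p/R_{l-1}$, with $\tau=1/(MR_{l-1})\le\tau_0$. This gives

$$\limsup_p\|y_l^i(\mathbf d,e_p^l)-y_0^i\|\le R_{l-1}+\frac\eta M<R_l.$$

Hence $d_l=e_p^l$ works for large $p$.

Put $d^{(n)}=[d_1,\dots,d_M]$. The sequence $\{d^{(n)}\}$ escapes, and $\|\Psi_i(d^{(n)})-y_0^i\|\le3\eta$ for $i\le n$. Pass to a subsequence along which every $\Psi_i(d^{(n)})$ converges weakly. Its limit lies within $3\eta$ of $y_0^i$, so the left side of (2.5) is at most $6\eta$. Since $\eta$ was arbitrary, $X$ has (U). ∎

## 3. Main Results

In this section, $E$ may carry any equivalent norm. In particular, its norm need not be one of the auxiliary norms in Definition 2.6.

**Theorem 3.1.** *Let $E$ be stagewise smooth, and let $\Psi:\Omega\to E$ be Lipschitz with relatively weakly compact range. Then $\Psi(d_n)$ converges in norm for some escaping sequence $\{d_n\}$.*

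*Proof.* The closed linear span $X$ of the range is separable, so it has (U) by Lemma 2.10, as do its finite powers. A positive multiple of $\Psi$ is admissible into $X$. Apply Lemma 2.9 with every $\Psi_i$ equal to this multiple. ∎

**Theorem 3.2.** *Every stagewise smooth Banach space has the weak fixed point property.*

*Proof.* Let $C$ be nonempty, weakly compact and convex, with diameter $\Delta>0$, and let $T:C\to C$ be nonexpansive. It suffices to find a nonempty closed convex $T$-invariant subset of diameter at most $\Delta/2$. Repeating this construction gives nested invariant sets whose intersection is a single point, and that point is fixed.

For $x\in C$ and $r>0$, let $J_rx$ be the fixed point of the contraction $y\mapsto(x+rTy)/(1+r)$ on $C$. Thus $J_r$ is the resolvent of $I-T$. It is nonexpansive, and its defining equation gives

$$\|J_rx-TJ_rx\|\le\frac\Delta r,\qquad\|J_rx-x\|\le r\|x-Tx\|.\tag{3.1}$$

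Fix $u\in C$ and numbers $r_m\ge m(1+r_1+\dots+r_{m-1})$. For $s\ge0$, put

$$H_{m,s}x=J_{r_m}\big((1-e^{-s})u+e^{-s}x\big).\tag{3.2}$$

This expression is $e^{-s}$-Lipschitz in $x$ and $\Delta$-Lipschitz in $s$. For $d\in\Omega$, let $s_m(d)$ be twice the measure of $\{d=m\}$, and define

$$z_p(d)=H_{1,s_1(d)}H_{2,s_2(d)}\cdots H_{p,s_p(d)}u.\tag{3.3}$$

Changing the weights one at a time, we find

$$\|z_p(d)-z_p(d')\|\le\Delta\sum_m|s_m(d)-s_m(d')|\le4\Delta\rho(d,d').\tag{3.4}$$

Choose a subsequence of the indices $p$ along which $z_p(d)$ converges weakly for every $d\in\Omega$, and call the limit $\Psi(d)$. By (3.4), $\Psi:\Omega\to C$ is Lipschitz.

Put $z(d)=z_{\max d}(d)$. Since $\sum_ms_m(d)=2$, the composition of the first $\max d$ mappings in (3.3) is $e^{-2}$-Lipschitz. Therefore $\|z_p(d)-z(d)\|\le e^{-2}\Delta$ for $p\ge\max d$, and hence

$$\|\Psi(d)-z(d)\|\le e^{-2}\Delta<\frac\Delta4.\tag{3.5}$$

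Next, let $m=\min d$. Then $z(d)=J_{r_1}\cdots J_{r_{m-1}}w$ for some $w\in J_{r_m}(C)$. By nonexpansiveness and (3.1),

$$\|w-Tw\|\le\frac\Delta{r_m}\le\frac\Delta m,\qquad\|z(d)-w\|\le\sum_{i<m}\|J_{r_i}w-w\|\le\frac\Delta{r_m}\sum_{i<m}r_i\le\frac\Delta m.$$

Consequently,

$$\|z(d)-Tz(d)\|\le\frac{3\Delta}{\min d}.\tag{3.6}$$

Theorem 3.1 gives an escaping sequence $\{d_n\}$ with $\Psi(d_n)\to y\in C$ in norm. As in the usual asymptotic center argument [9], consider

$$C'=\Big\{x\in C:\ \limsup_n\|z(d_n)-x\|\le\frac\Delta4\Big\}.\tag{3.7}$$

This set is closed and convex, and its diameter is at most $\Delta/2$. It contains $y$ by (3.5), and it is $T$-invariant by (3.6). ∎

**Theorem 3.3.** *For a C\*-algebra $\mathfrak A$, the following are equivalent.*

(i) *$\mathfrak A$ is scattered.*

(ii) *Every Banach space isomorphic to a closed real subspace of $\mathfrak A$ has the weak fixed point property.*

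(iii) *$\mathfrak A$ has the weak fixed point property in its C\*-norm.*

*Proof.* Lemma 2.7 and Theorem 3.2 give (i)⇒(ii), and (ii)⇒(iii) is immediate.

The remaining implication is the standard consequence of Alspach's example. Suppose that a self-adjoint element $a$ has uncountable spectrum. The spectrum then contains a Cantor set not containing $0$. By Tietze's theorem, there is a continuous $g:\mathbb R\to[0,1]$ that maps this set onto $[0,1]$ and satisfies $g(0)=0$. The mapping $\varphi\mapsto\varphi(g(a))$ embeds the real space $\{\varphi\in\mathcal C[0,1]:\varphi(0)=0\}$ isometrically into the self-adjoint part of $\mathfrak A$. That space contains $\mathcal C[1/2,1]$ isometrically, and hence also $L^1[0,1]$, by the Banach–Mazur theorem. By [1], (iii) fails. ∎

The self-adjoint part of the complex algebra $\mathcal C(K)$ is the real space $\mathcal C(K)$. So the theorem and its proof give the following.

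**Corollary 3.4.** *Let $K$ be a compact Hausdorff space. The real or complex space $\mathcal C(K)$ has the weak fixed point property if and only if $K$ is scattered. In that case it has the property under every equivalent norm.*

We now return to accretive operators.

**Corollary 3.5.** *Let $E$ be stagewise smooth, and let $C$ be weakly compact. Every accretive operator satisfying (1.1) has a zero. If $A_1,\dots,A_N$ are such operators and their resolvents $J_1^1,\dots,J_1^N$ commute on $C$, then they have a common zero.*

*Proof.* Apply Theorem 3.2 and Lemma 2.4(ii) to the resolvents. ∎

**Theorem 3.6.** *Let $E$ be stagewise smooth with a uniformly Gâteaux differentiable norm, and let $C$ be weakly compact. Let $A_1,\dots,A_N$ be accretive operators satisfying (1.1), and let $f:C\to C$ be a $k$-contraction. Assume one of the following:*

(a) *$N=1$;*

(b) *$E$ is strictly convex, and $J_1^1,\dots,J_1^N$ commute on $C$.*

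*Then $F=\bigcap_i\mathcal N(A_i)$ is nonempty. Under (1.3), the sequence (1.2) converges strongly to the unique $v\in F$ satisfying*

$$\langle v-f(v),J(v-p)\rangle\le0\qquad(p\in F).\tag{3.8}$$

*Proof.* Corollary 3.5 gives $F\ne\emptyset$. Put $S=S_r$ and $\Delta=\operatorname{diam}C$. The fixed point set of $S$ is $F$: this is immediate in case (a), and follows from Lemma 2.4(i) in case (b). The rest of the argument follows [10, 16, 19], with Theorem 3.2 supplying the fixed point.

For $0<t<1$, let $z_t\in C$ solve $z_t=tf(z_t)+(1-t)Sz_t$. Then $(1-t)(I-S)z_t=t(f(z_t)-z_t)$. Since $I-S$ is accretive, every sequence $\{p_n\}\subset C$ with $p_n-Sp_n\to0$ satisfies

$$\limsup_n\langle f(z_t)-z_t,J(p_n-z_t)\rangle\le0.\tag{3.9}$$

Take $t_j\to0$. The minimizers of $x\mapsto\operatorname{LIM}_j\|z_{t_j}-x\|^2$ on $C$ form a nonempty weakly compact convex set. This set is $S$-invariant because $\|z_t-Sz_t\|\le t\Delta$. By Theorem 3.2, it contains some $v\in F$. Using (3.9) with $p_n\equiv v$, we get

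$$(1-k)\|z_t-v\|^2\le\langle f(v)-v,J(z_t-v)\rangle.$$

By Lemma 2.1, a subsequence of $\{z_{t_j}\}$ therefore converges strongly to $v$. The norm-to-weak\* uniform continuity of $J$ allows us to pass to the limit in (3.9):

$$\limsup_n\langle f(v)-v,J(p_n-v)\rangle\le0\quad\text{whenever }p_n\in C\text{ and }p_n-Sp_n\to0.\tag{3.10}$$

Constant sequences in $F$ give (3.8). If $v'$ is another solution of (3.8), adding the two inequalities gives $\|v-v'\|^2\le k\|v-v'\|^2$, so $v'=v$.

Now put $y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n$ and $w_n=S_{r_n}y_n$. The resolvent identity gives $\|S_{r_n}x-Sx\|\le|1-r/r_n|\Delta$ for $x\in C$. Thus $w_n-Sx_n\to0$, and Lemma 2.2 yields $x_n-w_n\to0$. It follows that $y_n-Sy_n\to0$.

From the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,J(a+b)\rangle$, with $b=\alpha_n(f(v)-v)$, we obtain

$$\|y_n-v\|^2\le\big(1-(1-k)\alpha_n\big)\|x_n-v\|^2+2\alpha_n\langle f(v)-v,J(y_n-v)\rangle.$$

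Also $\|x_{n+1}-v\|^2\le\beta_n\|x_n-v\|^2+(1-\beta_n)\|y_n-v\|^2$. With $\delta_n=(1-k)(1-\beta_n)\alpha_n$, these estimates give

$$\|x_{n+1}-v\|^2\le(1-\delta_n)\|x_n-v\|^2+\frac{2\delta_n}{1-k}\langle f(v)-v,J(y_n-v)\rangle.\tag{3.11}$$

By (1.3), (3.10) and Lemma 2.3, $x_n\to v$. ∎

*Remark 3.7.*

(i) If each $X_n$ belongs to some $\mathcal S_{\xi_n}$, then their $c_0$-sum and their $\ell^p$-sums, $1<p<\infty$, are stagewise smooth. Take the coordinate projections for $\mathcal L$; the left side of (2.1) is then at most $\max\{1,\tau\}$ or $(1+\tau^p)^{1/p}$, respectively. So Theorem 3.2 covers every renorming of such sums, and the operations may be repeated transfinitely.

(ii) Weak compactness cannot be replaced by boundedness in Theorem 3.2. The mapping $(x_1,x_2,\dots)\mapsto(1,x_1,x_2,\dots)$ has no fixed point in the closed unit ball of $c_0$.

(iii) We do not claim that every reflexive space is stagewise smooth, or that Theorem 3.2 contains the theorem of [14]. We also leave open whether every Banach space with separable dual has the weak fixed point property.
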